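\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\pa}{\mathcal{P}}

\title{\LARGE \bf Locating Spurious Links from Corrupt Data-Streams
with a Single Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The agents of a dynamical network are often observed through
unreliable sensors, and a causal graph inferred from such
observations can contain links that the network does not have.
Subramanian, Lamperski and Salapaka showed that all inferred links
lie in a perturbed graph, which they defined by three conditions on
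trails. In this article, we give a short proof of their theorem. We
observe that the perturbed graph is determined by the connected
components formed by the edges that leave corrupt nodes. The theorem
then follows by inspecting one edge of a trail, chosen where the trail
crosses the boundary of a component. The proof uses only the
definition of d-separation, and it covers nonlinear dynamics, feedback
loops and arbitrary delays. We also prove the converse under the
original assumptions, with an explicit bound on the time at which a
link appears.
\end{abstract}

\section{Introduction}
When a networked system cannot be experimented upon, its structure has
to be learned from recorded time-series. A common rule is to draw a
link from agent $i$ to agent $j$ if the past of $i$ helps to predict
$j$ once the past of all other agents is known. Noise, timing errors
and lost packets undermine this rule. The record of a corrupt agent no
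longer reveals its true history, so other records can become
informative about that history and be mistaken for causes. It is
therefore important to know where such mistakes can occur, and why.

\subsection{Related Work}
For strictly causal networks with perfect measurements, the authors in
\cite{QKC15} showed that directed information recovers the directed
structure. For corrupt measurements, the erroneous undirected links in
linear systems and Markov random fields were located in \cite{SLS21}.

The directed, nonlinear problem was treated by Subramanian, Lamperski
and Salapaka in \cite{SLS20}, following their preliminary work
\cite{SLS18}. A journal version is \cite{SLS22}; all numbering and
comparisons here refer to the arXiv text \cite{SLS20}. Its main result,
Theorem~2, says that a link missing from the perturbed graph yields a
d-separation in the time-unrolled network. The proof first disposes of
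trails that reach the present or the future, by a case analysis at
their latest node. It then projects each remaining trail to the graph
of agents with an algorithm, justifies the projection, and treats the
failure of each of the three defining conditions in turn.

General criteria for reading Granger non-causality from a graph of
processes are developed in \cite{Eic07} and \cite{MH20}, and
instantaneous effects are considered in \cite{MAS23}. An argument along
those lines needs a theorem that transfers separation from processes
to variables, and must still verify separation in a graph with both
true and measured processes as nodes.

The ingredients used below have classical sources. Testing
d-separation by deleting the edges that leave observed nodes, pruning
irrelevant leaves and checking connectivity is described in
\cite[Ch.~4]{Dar09}. The restriction of d-separation to ancestors of
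the nodes involved appears in \cite{LDLL90}. A component together with
its parents also governs conditional independence in static models
with hidden variables, through the c-components of \cite{TP02} and the
districts of \cite{Ric03}. We borrow these ideas, but invoke none of
the corresponding theorems.

\subsection{Our Contribution}
We prove \cite[Theorem~2]{SLS20} with no added hypothesis. The three
conditions that define the perturbed graph are first seen to be one
condition on the tails of edges. This gives a set of agents, depending
only on the target $j$, whose boundary every relevant trail must cross.
If the trail were active, the tail of a crossing edge would block it.
No trail has to be projected or shortened, no separate lemma about the
future is needed, and the separation argument does not depend on
whether $i$ or $j$ is corrupt.

To make the characterization complete, we also prove the converse,
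\cite[Theorem~3]{SLS20}, and the two consequences for directed
information. Our proof of the converse supplies a step missing from the
original construction (Remark~\ref{rem:gap}). The consistency of the
estimator in \cite{SLS20} is a separate matter and is not treated.

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the terminology and the network model,
and Section~\ref{sec:unc} adds corruption. The main theorem is proved
in Section~\ref{sec:id}. Section~\ref{sec:conc} concludes, and the
converse is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
For a sequence $y$, write $y^{(t)}=\{y[0],\dots,y[t]\}$. Time ranges
over $\{0,\dots,T\}$, and $V=\{1,\dots,N\}$ is the set of agents.

\subsection{Graph Theory Background}
The \emph{tail} of an edge $a\to b$ is $a$, and $a$ is then a
\emph{parent} of $b$. For a set $K$ of nodes, $\pa(K)$ is the set of
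all parents of members of $K$. The \emph{descendants} of a node are the
nodes reached from it by following edges forward.

\begin{definition}[Trail and Collider]
A \emph{trail} $v_1-\dots-v_n$ is a sequence of nodes with a specified
edge, of either direction, between each consecutive pair. An interior
node $v_m$ is a \emph{collider} if the trail contains
$v_{m-1}\to v_m\gets v_{m+1}$.
\end{definition}

Thus an interior node is a non-collider exactly when it is the tail of
one of its two edges on the trail. Nodes may repeat, in which case
these terms refer to positions. The results also hold if repetition is
forbidden, because every trail we construct has distinct nodes.

\begin{definition}[Active Trail and d-separation]
A trail is \emph{active} given a set $\theta$ of nodes if no interior
non-collider is in $\theta$, and every collider is in $\theta$ or has a
descendant in $\theta$. Two sets are \emph{d-separated} by $\theta$ if
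no trail between them is active given $\theta$.
\end{definition}

\begin{definition}[Bayesian Network]
A directed acyclic graph of random variables is a \emph{Bayesian
network} if each d-separation implies the corresponding conditional
independence. It is \emph{faithful} if the reverse implication holds as
well.
\end{definition}

\subsection{Generative Model}
The \emph{generative graph} $G=(V,A)$ is a directed graph without
self-loops; directed cycles are allowed. Agent $b$ evolves by
\begin{equation}\label{eq:gen}
y_b[s]=f_b\bigl(y_b^{(s-1)},\{y_a^{(s-1)}\}_{a\to b\in A},e_b[s]\bigr),
\end{equation}
where $e_b$ is its private noise. The function $f_b$ may use any subset
of the listed samples, and this subset may vary with $s$.

\section{Uncertainty Description}\label{sec:unc}
\subsection{General Perturbation Model}
Let $Z\subseteq V$ be the set of corrupt agents. For $z\in Z$, the
stream $y_z$ is hidden and one records
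\begin{equation}\label{eq:pert}
u_z[s]=g_z\bigl(y_z^{(s)},u_z^{(s-1)},\zeta_z[s]\bigr),
\end{equation}
where $\zeta_z$ is noise and $g_z$ may again use any subset of the
listed samples. Random delays, noisy filters and packet drops have this
form. The \emph{measured} stream of agent $a$ is $w_a=u_a$ if $a\in Z$,
and $w_a=y_a$ otherwise.

\subsection{Perturbed Dynamic Bayesian Network}
The graph $G'_Z$ has a node for each variable $y_a[s]$, $a\in V$, and
$u_a[s]$, $a\in Z$. We say that these variables belong to agent $a$ and
have time $s$. Each variable receives an edge from every $y$- or
$u$-variable used in its equation, \eqref{eq:gen} or \eqref{eq:pert}.
The main theorem needs only two features of these equations:
\begin{enumerate}[E1)]
\item Time never decreases along an edge.
\item An edge between variables of different agents has the form
$y_a[r]\to y_b[s]$, with $a\to b\in A$ and $r<s$.
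\end{enumerate}
As in \cite{SLS20}, $G'_Z$ is taken to be a Bayesian network for its
variables. This is the case when all noise samples and initial states
are mutually independent \cite{KF09}. It is used only in the
corollaries.

\section{Structure Identification}\label{sec:id}
\subsection{Structure Inference by Directed Information}
Fix distinct agents $i$ and $j$. For $t>0$, let
\[
\theta_t=\{w_a[r]: a\ne i,\ r<t\}
\]
be the measured past of all agents other than $i$. Write
$\mathcal W_{\bar j\bar i}$ for the measured streams other than $w_i$
and $w_j$, so that
$\theta_t=w_j^{(t-1)}\cup\mathcal W_{\bar j\bar i}^{(t-1)}$. The
conditional directed information is the sum of conditional mutual
informations
\begin{equation}\label{eq:di}
I(w_i\to w_j\parallel\mathcal W_{\bar j\bar i})
=\sum_{t=1}^{T}I\bigl(w_j[t];w_i^{(t-1)}\mid\theta_t\bigr).
\end{equation}
Each term is nonnegative, and is zero exactly when $w_j[t]$ and
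$w_i^{(t-1)}$ are independent given $\theta_t$. A link $i\to j$ is
inferred when the sum is positive.

\subsection{Main Result: Locating the Inferred Links}
We recall the definition from \cite{SLS20}.

\begin{definition}[Perturbed Graph]\label{def:pg}
The graph $G_Z=(V,A_Z)$ contains $i\to j$ when some trail
$i=v_1-\dots-v_n=j$ of $G$ has these properties:
\begin{enumerate}[P1)]
\item Unless $j\in Z$, the last edge is $v_{n-1}\to j$.\footnote{One
may instead ask only that $v_{n-1}\to j$ belong to $A$. This gives the
same $A_Z$. Indeed, if $j\notin Z$ and the trail uses the opposite
edge, then P2) and P3) force $n=2$ or $v_{n-1}\in Z$, so the last edge
can be replaced by $v_{n-1}\to j$.}
\item Each collider $v_m\notin Z$ has $v_{m+1}\in Z$.
\item Each interior non-collider is in $Z$.
\end{enumerate}
The links in $A_Z\setminus A$ are called \emph{spurious}.
\end{definition}

\begin{definition}[Cluster]
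An edge of $G$ is \emph{corrupt} if its tail is in $Z$. The
\emph{clusters} are the connected components of the graph on $V$ formed
by the corrupt edges, with directions ignored.
\end{definition}

\begin{lemma}\label{lem:cluster}
Let $K$ be the cluster containing $j$. Then $i\to j\in A_Z$ if and only
if $i\in K\cup\pa(K)$.
\end{lemma}

\begin{proof}
Together, P1)--P3) are equivalent to
\begin{equation}\label{eq:tail}
\text{every tail on the trail, other than $v_1$, is in $Z$.}
\end{equation}
Indeed, P1) says this of the last node, P3) says it of the interior
nodes, and P2) follows from it because the node after a collider is a
tail. Condition \eqref{eq:tail} means that all edges of the trail are
corrupt, except possibly a first edge $i\to v_2$. Such a trail from $i$
to $j$ exists exactly when $i$ is in $K$ or is a parent of a member of
$K$. A shortest one has distinct nodes.
\end{proof}

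The following is the main theorem of \cite{SLS20}.\footnote{The
statement of \cite[Theorem~2]{SLS20} has $w_i^{(t-1)}$ in the
conditioning set. This is a misprint for $w_j^{(t-1)}$: the proof there
works with $\theta_t$.}

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:gen}, \eqref{eq:pert} with any generative
graph $G$ and any $Z\subseteq V$. If $i\to j\notin A_Z$, then for all
$t>0$, $w_j[t]$ and $w_i^{(t-1)}$ are d-separated by $\theta_t$ in
$G'_Z$.
\end{theorem}

\begin{proof}
Let $K$ be the cluster containing $j$. By Lemma~\ref{lem:cluster},
$i\notin K\cup\pa(K)$. Suppose a trail from $w_i^{(t-1)}$ to $w_j[t]$
is active given $\theta_t$. It starts at an agent outside $K$ and ends
at an agent in $K$. By E2), it therefore has an edge
\[
y_a[r]\to y_b[s],\qquad a\to b\in A,\quad r<s,
\]
with exactly one of $a,b$ in $K$. We note three facts.
\begin{enumerate}[1)]
\item $a\notin Z$, since a corrupt edge stays within a cluster.
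\item $a\ne i$, since $a\in K\cup\pa(K)$.
\item $r<t$. To see this, cross the edge and continue along the trail
for as long as the arrows point forward. We stop at an end of the
trail, or at a collider, which is in $\theta_t$ or has a descendant
there. Either way, E1) gives $s\le t$.
\end{enumerate}
Hence $y_a[r]=w_a[r]\in\theta_t$. Neither end of the trail is in
$\theta_t$, so $y_a[r]$ is an interior node. Being a tail, it is a
non-collider. This contradicts the assumption that the trail is active.
\end{proof}

\begin{corollary}\label{cor:sound}
If $I(w_i\to w_j\parallel\mathcal W_{\bar j\bar i})>0$, then
$i\to j\in A_Z$.
\end{corollary}

\begin{proof}
If $i\to j\notin A_Z$, then Theorem~\ref{thm:main} and the Bayesian
network property make every term of \eqref{eq:di} zero.
\end{proof}

\begin{example}
The six-agent network simulated in \cite{SLS20} has edges $1\to2$,
$2\to3$, $2\to5$, $4\to5$ and $5\to6$, with $Z=\{2,5\}$. Its clusters
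are $\{1\}$, $\{4\}$ and $K=\{2,3,5,6\}$, and $K\cup\pa(K)=V$. In
$G_Z$, each member of $K$ thus receives a link from all five other
agents, while agents $1$ and $4$ receive none. Of these twenty links,
fifteen are spurious, in agreement with the graph drawn in
\cite{SLS20}.
\end{example}

The converse requires that dependencies recur over time. The next
assumption is \cite[Assumption~1]{SLS20}, stated in terms of edges. We
allow the choice between B1) and B2) to depend on the agent.

\begin{assumption}\label{as:lags}
There are integer lags $k_{ba},k_z,k'_z\ge1$ such that $G'_Z$ has the
following edges whenever the times involved lie in $\{0,\dots,T\}$:
\begin{enumerate}[C1)]
\item $y_a[s-k_{ba}]\to y_b[s]$, for each $a\to b\in A$;
\item $y_z[s-k_z]\to u_z[s]$, for each $z\in Z$;
\end{enumerate}
and, for each $z\in Z$, at least one of the two families
\begin{enumerate}[B1)]
\item $y_z[s-k'_z]\to y_z[s]$;
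\item $y_z[s]\to u_z[s]$.
\end{enumerate}
Let $L\ge1$ be an upper bound for these lags.
\end{assumption}

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:lags} hold and let $i\to j\in A_Z$. For every
$t$ with $2NL\le t\le T$, some trail of $G'_Z$ between $w_i^{(t-1)}$
and $w_j[t]$ is active given $\theta_t$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

In \cite[Theorem~3]{SLS20} the conclusion is stated for some $t$, and
the horizon is taken as long as needed. Theorem~\ref{thm:conv} shows
that $T\ge2NL$ is enough.

\begin{corollary}
Let Assumption~\ref{as:lags} hold, let $G'_Z$ be faithful, and let
$T\ge2NL$. Then $I(w_i\to w_j\parallel\mathcal W_{\bar j\bar i})>0$ if
and only if $i\to j\in A_Z$.
\end{corollary}

\begin{proof}
If $i\to j\in A_Z$, then Theorem~\ref{thm:conv} and faithfulness make
the last term of \eqref{eq:di} positive. The other direction is
Corollary~\ref{cor:sound}.
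\end{proof}

\section{Conclusion}\label{sec:conc}
The edges that leave corrupt agents divide a network into clusters. Any
influence that passes between two clusters originates in a correctly
measured stream, so conditioning on the measured past of a cluster and
of its parents isolates that cluster. This one fact proves the theorem
of Subramanian, Lamperski and Salapaka. It also shows that the possible
spurious links can be found by computing connected components, without
enumerating trails.

\appendices
\section{Proof for Theorem \ref{thm:conv}}
By the proof of Lemma~\ref{lem:cluster}, $G$ has a trail
$i=v_1-\dots-v_n=j$ with distinct nodes that satisfies \eqref{eq:tail}.
We build a trail in $G'_Z$, starting from $w_j[t]$.

\emph{Step 1: Reaching a hidden stream.} If $j\in Z$, put $z=j$ and
begin with $u_j[t]\gets y_z[t-k_z]$. Otherwise put $z=v_{n-1}$ and,
using P1), begin with $y_j[t]\gets y_z[t-k_{jz}]$. If $z\notin Z$, then
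$z=i$ by \eqref{eq:tail}, and this single edge is the required trail.
So assume $z\in Z$.

\emph{Step 2: Moving into the past.} From the current variable
$y_z[s]$, continue with
\[
y_z[s]\gets y_z[s-k'_z]
\quad\text{or}\quad
y_z[s]\to u_z[s]\gets y_z[s-k_z],
\]
according as $z$ satisfies B1) or B2). Repeat until the time first
falls below $t-NL$. It is then at least $t-(N+1)L$.

\emph{Step 3: Following the trail of $G$.} Go from $z$ back to $i$
along the trail of $G$. Replace each edge by its copy from C1) at the
current variable, keeping its direction. There are at most $N-1$ edges,
and each changes the time by at most $L$. Hence every variable $y_v[r]$
in this step satisfies
\begin{equation}\label{eq:window}
0\le t-2NL\le r<t-L,
\end{equation}
and all the required edges exist. We arrive at some $y_i[r]$. If
$i\in Z$, append $y_i[r]\to u_i[r+k_i]$.

By \eqref{eq:window}, the trail now ends in $w_i^{(t-1)}$. Stop it at
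its first visit to that set. Its nodes are distinct, because Step~2
moves strictly back in time and Step~3 visits distinct agents. All
interior nodes have time less than $t$, so every measured interior node
is in $\theta_t$.

\emph{Non-colliders.} By the construction and \eqref{eq:tail}, every
tail on the trail is a variable $y_v[r]$ with $v\in Z$ or $v=i$. No
such variable is in $\theta_t$.

\emph{Colliders.} A measured collider is in $\theta_t$. Any other
collider is a variable $y_v[r]$ with $v\in Z$. Every interior
$y$-variable of agent $z$ or agent $i$ is a tail, so $v\notin\{z,i\}$.
The collider therefore comes from Step~3. By C2) and \eqref{eq:window},
it has the descendant $u_v[r+k_v]\in\theta_t$.

The trail is thus active given $\theta_t$. \hfill$\square$

\begin{remark}\label{rem:gap}
Step~2 cannot be omitted. Take $G$ to be $1\to2\gets3\to4$, with
$Z=\{3\}$ and all lags equal to one, so that $1\to4\in A_Z$. Copying
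this trail edge by edge, as in \cite[Appendix~A, case~D]{SLS20}, gives
\[
y_1[t-1]\to y_2[t]\gets y_3[t-1]\to y_4[t].
\]
This trail is blocked at the collider $y_2[t]$, however large $t$ is.
Moving back in time within agent $3$ brings the collider into the
measured past.
\end{remark}

\end{document}
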